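\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\w}{\bm{w}}
\newcommand{\va}{\bm{a}}
\newcommand{\vc}{\bm{c}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vxi}{\bm{\xi}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\A}{\mathbf{A}}
\DeclareMathOperator{\clip}{clip}
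\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\title{How Many Samples Does Weight Decay Need?\\
Sharp Bounds from Optimal Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many samples a ReLU network of unrestricted width needs in order to learn a parity by regression with weight decay. For the parity of $d$ bits and one hidden layer, Ardeshir, Hsu, and Sanford placed this number between $d^2/\sqrt{\log d}$ and $d^3$. We show that it is $\Theta(d^3)$. More generally, the parity of $k\ge2$ out of $d$ bits takes $\Theta(k^2d)$ samples at every fixed depth, and the lower bound is uniform in the depth and in the regularization parameter. The main tool is an interpolation theorem. On polynomially many random inputs of length $\sqrt d$, every label vector $\y$ is fitted exactly by a shallow network of total weight $O(\|\y\|_2/\sqrt d)$. This order is optimal and has no logarithmic factor. We combine it with the fact that a ReLU cannot increase a discrete second-order total variation. The interpolation theorem also gives a converse to norm-based generalization bounds for individual targets, and it improves the known size and weight bounds for memorization.
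\end{abstract}

\section{Introduction}

In supervised learning one observes pairs $(\x_i,y_i)\in\R^d\times\R$, $i=1,\dots,N$, and must predict the label of a new input. A sufficiently wide neural network can match any labels on distinct inputs, so the data alone do not single out a predictor. The choice is made by a regularizer, most often \emph{weight decay}, the sum of the squared weights. For one hidden layer of rectified linear units (ReLUs), the effect of weight decay on the learned function is known exactly. It is a total variation seminorm in the Radon domain, called the $\mathcal R$-norm~\cite{savarese,ongie,pn21}. Rademacher complexity bounds then show that, for inputs of length $\sqrt d$, a target of norm $R$ is learned from $O(dR^2)$ samples at any width~\cite{bm,nts,bach}.

Such bounds hold uniformly over a ball of functions. They do not say whether weight decay needs that many samples for a \emph{given} target, and minimax lower bounds cannot say so either. Ardeshir, Hsu, and Sanford~\cite{ahs} studied this question for the parity of $d$ bits. They proved that its $\mathcal R$-norm has order $d$, so that minimum-norm interpolation succeeds with $O(d^3)$ samples. They also proved that it fails with $o(d^2/\sqrt{\log d})$ samples. The gap, of order $d\sqrt{\log d}$, was left open.

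This paper closes the gap and extends the answer to deep networks. The question comes down to the price of memorizing the sample. If memorizing is cheaper than representing the target, the regularizer prefers to memorize. We show that the price of $N$ bounded labels is $O(\sqrt{N/d})$. It stays below the norm $R$ of the target until $N$ has order $dR^2$, which is where the Rademacher bound begins to apply.

\subsection{Contributions}
All widths are unrestricted, and biases are not penalized. We prove the following results.
\begin{enumerate}
\item For $N\le d^m$ random points of the cube $\{\pm1\}^d$ or of the sphere of radius $\sqrt d$, with high probability every $\y\in\R^N$ is interpolated by a shallow network of total weight at most $C_m\|\y\|_2/\sqrt d$ (Theorem~\ref{thm:interp}). The order is optimal.
\item The sample complexity of minimum-norm interpolation for a parity of $k\ge 2$ bits is $\Theta(k^2d)$ at every fixed depth (Theorem~\ref{thm:parity}). This holds for absolute error and for the clipped squared error used in~\cite{ahs}. For unclipped squared error the lower bound is the same, and the upper bound has a polylogarithmic factor.
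\item For any bounded target, we bound the error of the minimum-norm interpolant from above and below in terms of approximation by networks of small norm (Theorem~\ref{thm:oracle}). When the approximation error follows a power law, this identifies the learning curve up to logarithms.
\end{enumerate}

\subsection{Connections to the practice of deep learning}
Networks used in practice can fit random labels~\cite{zhang}. For the input distributions considered here, we quantify what this ability costs: the squared norm of the cheapest fit grows by order $1/d$ per label. The usual remedies for overfitting include tuning the weight decay parameter and changing the depth. Our lower bound shows that neither changes the $k^2d$ barrier for parities. The results concern global minimizers, so the barrier belongs to the regularizer and would persist with a perfect optimizer.

\subsection{Related work}
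The closest work is~\cite{ahs}. We follow its plan of comparing a cheap interpolant with the norm needed to approximate the target. Its interpolant, adapted from Bubeck, Li, and Nagaraj~\cite{bln}, has norm about $N/d$ up to logarithms, which is why its lower bound stops near $d^2$. Parkinson et al.~\cite{parkinson} use the same plan to separate depths two and three by an exponential factor in sample complexity. Parities behave differently, since for them depth gives no gain. For parities of two bits, an $O(d)$ upper bound goes back to Wei et al.~\cite{wei}. Function spaces for deep norm-controlled networks are studied in~\cite{op,nn}.

Bubeck, Eldan, Lee, and Mikulincer~\cite{belm} construct networks that \emph{approximately} memorize well-dispersed data. In our normalization their total weight is $\sqrt{N/d}$ up to polylogarithmic factors, so the exponent in Theorem~\ref{thm:interp} first appears in their work. We use their ideas of decorrelating the data with activations of high Hermite order and of moving a random neuron along a gradient; see also~\cite{daniely}. What is new is an exact fit, for all real labels simultaneously, with no logarithmic loss. The main additional step replaces truncation at a logarithmic level by truncation at a constant level, and controls the resulting error by Gaussian integration by parts.

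In compressed sensing, a statement like Theorem~\ref{thm:interp} is called an $\ell^1$-quotient property~\cite{woj}. Bounding a minimum-norm interpolant by fitting the signal and the residual separately, as we do in Section~\ref{sec:apps}, is familiar from linear regression~\cite{clv,koehler}.

\subsection{Roadmap}
Section~\ref{sec:prelim} defines the learning rules and states the interpolation theorem. Section~\ref{sec:parity} determines the sample complexity of parities. Section~\ref{sec:apps} treats general targets and memorization with few neurons. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
Write $\rho(t)=\max\{0,t\}$ and $\clip(t)=\rho(t+1)-\rho(t-1)-1$. The inputs $\x_1,\dots,\x_N$ are independent copies of a random vector $\x\in\R^d$ with support $\mathcal X$. We assume that $\x$ has mean zero and identity covariance, that $\|\x\|_2=\sqrt d$, and that for some $\kappa>0$,
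\begin{equation}\label{eq:hw}
\Prob\big(|\x^\T\A\x-\tr\A|>t\|\A\|_\F\big)\le2e^{-\kappa t}
\quad\text{for all symmetric $\A$ and all $t\ge1$.}
\end{equation}
By the Hanson--Wright inequality, this holds with an absolute $\kappa$ for the uniform distributions on $\{\pm1\}^d$~\cite{rv} and on the sphere of radius $\sqrt d$~\cite{adamczak}. Taking $\A=\w\w^\T$ shows that $\x$ is subgaussian.

The norms $\|\cdot\|_{L^p}$ refer to the distribution of a new example. The letter $m$ denotes a fixed positive integer. The constants $c,C>0$ may change from line to line and depend only on $\kappa$ and $m$, unless we say otherwise. Throughout, $d$ exceeds a threshold that depends only on $\kappa$ and $m$.

\begin{proposition}[{special case of~\cite[Theorem~5.39]{vershynin}}]\label{prop:cov}
There is $C_0=C_0(\kappa)\ge1$ such that, for $N\ge C_0d$, with probability at least $1-1/d$,
\begin{equation}\label{eq:cov}
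\tfrac12(\|\w\|_2^2+b^2)\le\frac1N\sum_{i=1}^N(\w^\T\x_i+b)^2\le2(\|\w\|_2^2+b^2)
\quad\text{for all }\w\in\R^d,\ b\in\R.
\end{equation}
\end{proposition}

\subsection{Deep ReLU networks and weight decay}
A network with $L\ge1$ hidden layers, of arbitrary finite widths, computes
\[
f_\theta(\x)=\W^{(L+1)}\vh^{(L)}(\x)+\vc^\T\x+c_0,
\qquad
\vh^{(\ell)}=\rho\big(\W^{(\ell)}\vh^{(\ell-1)}-\bm b^{(\ell)}\big),\quad \vh^{(0)}(\x)=\x.
\]
We allow two conventions. Either $\vc$ is a free, unpenalized skip connection, as in~\cite{ahs}, or $\vc=\bm0$. Every result holds for both. Define
\[
P(\theta)=\prod_{\ell=1}^{L+1}\|\W^{(\ell)}\|_\F,
\qquad
R_L(f)=\inf\{P(\theta):f_\theta=f\text{ on }\mathcal X\}.
\]
Since $\rho$ is positively homogeneous, scale can be moved between layers without changing $f_\theta$. The usual rescaling argument~\cite{nts,pn22} gives
\begin{equation}\label{eq:wd}
\inf\Big\{\sum_{\ell=1}^{L+1}\|\W^{(\ell)}\|_\F^2:f_\theta=f\text{ on }\mathcal X\Big\}=(L+1)\,R_L(f)^{2/(L+1)}.
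\end{equation}
Rescaling each neuron separately shows that $R_1(f)$ is the infimum of the \emph{total weight} $\sum_j|v_j|\|\w_j\|_2$ over all representations $f(\x)=\sum_jv_j\rho(\w_j^\T\x-b_j)+\vc^\T\x+c_0$.

\begin{lemma}\label{lem:basic}
We have $R_L(f)\le R_1(f)$ and $R_L(f+g)\le2^{L/2}(R_L(f)+R_L(g))$.
\end{lemma}
\begin{proof}
For the first claim, add to the weighted sum of the hidden units a bias that makes it positive on $\mathcal X$. Pass the result through layers with one neuron and unit weight, and subtract the bias at the output. For the second claim, rescale both networks so that their first $L$ matrices have norm at most one, and run them in parallel. The first $L$ matrices of the new network have norm at most $\sqrt2$, and the last has norm at most the sum of the two values of $P$.
\end{proof}

\begin{definition}
For $\y\in\R^N$, let $R_L^\star(\y)=\inf\{R_L(f):f(\x_i)=y_i,\ i=1,\dots,N\}$. A network $\hat f$ is \emph{near-minimal} if $R_L(\hat f)\le2R_L^\star(\y)$. It need not interpolate.
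\end{definition}

\begin{remark}\label{rem:rules}
Consider any nonnegative loss that vanishes on exact predictions, and any $\lambda>0$. A minimizer of the training loss plus $\lambda\sum_\ell\|\W^{(\ell)}\|_\F^2$ has no larger penalty than any interpolant. By~\eqref{eq:wd} it is near-minimal. The infinite-width minimum $\mathcal R$-norm interpolants of~\cite{ahs} are also near-minimal, with $L=1$. Indeed, by Carath\'eodory's theorem each agrees on the cube with a finite network of no larger total weight.
\end{remark}

The next lemma adapts known generalization bounds to unpenalized biases and skip connections. It is proved in Appendix~\ref{app:gen}.

\begin{lemma}\label{lem:gen}
Let $(\x_i,y_i)$ be independent copies of $(\x,y)$, where $|y|\le1$, and let $N\ge C_0d$.
\begin{enumerate}
\item If~\eqref{eq:cov} holds and $f_\theta$ interpolates the data, then $\|\vc\|_2\le2(P(\theta)+1)$.
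\item Fix $R\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta-1/d$, every interpolant $f$ with $R_L(f)\le R$ satisfies
\[
\|y-f\|_{L^1}\le C'R\sqrt{d/N},\qquad
\|y-f\|_{L^2}\le C'R\sqrt{d/N}\,\log^{3/2}N,
\]
where $C'$ depends only on $L$ and $\delta$.
\end{enumerate}
\end{lemma}

\subsection{Shallow interpolation with optimal weight}
Let $\mathcal D$ consist of the constant function $1$ and the neurons $\x\mapsto\rho(\w^\T\x-b)$ with $\|\w\|_2=1$ and $0\le b\le\sqrt d$. For $\va\in\R^N$, put
\[
\Gamma(\va)=\max_{g\in\mathcal D}\Big|\sum_{i=1}^Na_i\,g(\x_i)\Big|.
\]

\begin{theorem}\label{thm:interp}
There is $c_*=c_*(\kappa,m)\in(0,1]$ such that, for $N\le d^m$, the following hold with probability at least $1-1/d$.
\begin{enumerate}
\item Every $\va\in\R^N$ satisfies $\Gamma(\va)\ge c_*\sqrt d\,\|\va\|_2$.
\item Every $\y\in\R^N$ is interpolated by a network with one hidden layer, at most $N$ neurons, no skip connection, and total weight at most $\|\y\|_2/(c_*\sqrt d)$. Consequently,
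\begin{equation}\label{eq:quot}
R_L^\star(\y)\le\frac{\|\y\|_2}{c_*\sqrt d}\qquad\text{for all $\y\in\R^N$ and all $L\ge1$.}
\end{equation}
\end{enumerate}
\end{theorem}

The proof is given in Appendices~\ref{app:geom} and~\ref{app:interp}. Its central case is that of a vector $\va$ with no large entries. There we test $\va$ against a product $\psi(\w^\T\x)\zeta(\vv^\T\x)$ of two bump functions. The direction $\w$ is Gaussian, and $\vv$ is proportional to $\sum_ja_j\psi(\w^\T\x_j)\x_j$. At the point $\x_i$, the $i$th term of this sum produces a response with the sign of $a_i$. The other terms are together much larger, but they vary slowly with $\w^\T\x_i$, and we choose $\psi$ so that it averages slowly varying functions to nearly zero.

\begin{remark}
The order in~\eqref{eq:quot} is optimal at every fixed depth. If $y$ is a uniform sign independent of $\x$, then $\|y-f\|_{L^1}\ge1$ for every $f$. Once $N/d$ is large, Lemma~\ref{lem:gen} therefore gives $R_L^\star(\y)\ge\sqrt{N/d}/(2C')$ with probability at least $1-\delta-1/d$.
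\end{remark}

\section{The Sample Complexity of Parities at Every Depth}\label{sec:parity}
In this section $\x$ is uniform on $\{\pm1\}^d$. Fix $S\subset\{1,\dots,d\}$ with $k=|S|\ge2$, and let $\chi_S(\x)=\prod_{j\in S}x_j$. Write $\x^{\oplus j}$ for $\x$ with its $j$th sign flipped, and define
\[
\Delta_Sf(\x)=\sum_{j\in S}\big(f(\x^{\oplus j})-f(\x)\big),
\qquad
|f|_S=\|\Delta_Sf\|_{L^1}.
\]
The seminorm $|\cdot|_S$ is a second-order total variation on the cube. A discrete form of Kato's inequality~\cite{kato} lets us carry it through a composition of layers.

\begin{lemma}\label{lem:kato}
Every $f:\{\pm1\}^d\to\R$ satisfies $|\rho\circ f|_S\le|f|_S$. Moreover, at any depth,
\begin{equation}\label{eq:corr}
|\E[\chi_Sf_\theta]|\le\frac{P(\theta)}k,
\qquad
|\E[\chi_S\clip(f_\theta)]|\le\frac{2(P(\theta)+\|\vc\|_2)}k.
\end{equation}
\end{lemma}
\begin{proof}
Convexity of $\rho$ gives $\Delta_S(\rho\circ f)\ge\mathbf 1_{\{f>0\}}\Delta_Sf$. Hence the negative part of $\Delta_S(\rho\circ f)$ is pointwise at most that of $\Delta_Sf$. Both functions have mean zero, so the $L^1$-norm of each is twice the mean of its negative part. This proves the first claim.

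An affine function satisfies $|\w^\T\x-b|_S=2\E|\sum_{j\in S}w_jx_j|\le2\|\w\|_2$. Let $\bm\nu^{(\ell)}$ be the vector of the seminorms of the coordinates of $\vh^{(\ell)}$. By the first claim, the triangle inequality, and the Cauchy--Schwarz inequality,
\[
\|\bm\nu^{(1)}\|_2\le2\|\W^{(1)}\|_\F,
\qquad
\|\bm\nu^{(\ell)}\|_2\le\|\W^{(\ell)}\|_\F\|\bm\nu^{(\ell-1)}\|_2\quad(2\le\ell\le L).
\]
Thus $|f_\theta-\vc^\T\x|_S\le2P(\theta)$, and $|\clip(f_\theta)|_S\le2|f_\theta|_S\le4(P(\theta)+\|\vc\|_2)$. Finally, $\Delta_S$ is self-adjoint and $\Delta_S\chi_S=-2k\chi_S$, so $|\E[\chi_Sf]|\le|f|_S/(2k)$ for every $f$. Since $\chi_S$ is orthogonal to $\vc^\T\x$, both bounds in~\eqref{eq:corr} follow.
\end{proof}

For $L=1$, the order of the norm of a parity was found in~\cite{ahs}. The order is the same at all depths. The upper bound below uses their device of averaging over sign patterns.

\begin{lemma}\label{lem:paritycost}
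For every $L\ge1$, we have $k\le R_L(\chi_S)\le3k$.
\end{lemma}
\begin{proof}
The lower bound follows from~\eqref{eq:corr}. Let $n=\lfloor k/2\rfloor$, and let $\epsilon_j$, $j\in S$, be independent uniform signs. For $\x$ in the cube, the signs $\epsilon_jx_j$ are again independent and uniform. Hence
\[
\E_{\bm\epsilon}\Big[\rho\Big(\sum_{j\in S}\epsilon_jx_j-k+2n\Big)\prod_{j\in S}\epsilon_j\Big]
=\chi_S(\x)\,2^{1-k}\sum_{i=0}^n(-1)^i\binom ki(n-i).
\]
The last sum is the coefficient of $z^n$ in $z(1-z)^{k-2}$. Its absolute value is the central binomial coefficient $\binom{k-2}{n-1}\ge2^{k-2}/\sqrt{2k}$. The left side is a network of total weight $\sqrt k$. Therefore $R_1(\chi_S)\le2\sqrt2\,k$, and Lemma~\ref{lem:basic} applies.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:parity}
Let $y_i=\chi_S(\x_i)$, where $2\le k=|S|\le d$ and $d$ exceeds an absolute constant.
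\begin{enumerate}
\item For any $N$, with probability at least $1-2/d$, every near-minimal network $\hat f$ of every depth satisfies
\begin{equation}\label{eq:lower}
\|\chi_S-\hat f\|_{L^1}\ge1-C\sqrt{\frac N{k^2d}},
\end{equation}
where $C$ is absolute. The same bound holds for $\clip(\hat f)$ if there is no skip connection, or if $\hat f$ interpolates and $N\ge C_0d$.
\item Fix $L$ and $\delta\in(0,1)$, and let $N\ge C_0d$. With probability at least $1-\delta-1/d$, every near-minimal interpolant $\hat f$ with $L$ hidden layers satisfies
\[
\|\chi_S-\hat f\|_{L^1}\le C'\sqrt{\frac{k^2d}N},
\qquad
\|\chi_S-\hat f\|_{L^2}^2\le C'\,\frac{k^2d\log^3N}N,
\]
where $C'$ depends only on $L$ and $\delta$.
\end{enumerate}
\end{theorem}

\begin{remark}
For every $f$,
\[
\|\chi_S-\clip(f)\|_{L^1}^2\le\|\chi_S-\clip(f)\|_{L^2}^2\le2\|\chi_S-f\|_{L^1}.
\]
Take $k=d$ and $L=1$, which is the problem of~\cite{ahs}. With high probability, the mean squared error is at least $1-o(1)$ whenever $N=o(d^3)$. For $N\ge C_0d$ this remains true after clipping. In the other direction, the clipped error falls below any fixed $\varepsilon$ once $N\ge C_\varepsilon d^3$. The upper bound of~\cite{ahs} thus has the correct order.
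\end{remark}

\begin{remark}
By Remark~\ref{rem:rules}, the bound~\eqref{eq:lower} holds along the whole regularization path. It still holds if $\lambda$ and $L$ are chosen with knowledge of the test error. For comparison, Gaussian elimination identifies any parity from $O(d)$ samples, so weight decay loses a factor of order $k^2$.
\end{remark}

\begin{remark}
As in~\cite{ahs}, the lower bound concerns regression error. It does not exclude that $\hat f$ is small but has the correct sign.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:parity}]
For item~1 we may take $C\ge1$ and assume $N\le d^3$, since the bound is otherwise trivial. Apply Theorem~\ref{thm:interp} with $m=3$. As $\|\y\|_2=\sqrt N$, a near-minimal network of any depth has a parametrization with $P(\theta)\le3c_*^{-1}\sqrt{N/d}$. Every function $f$ satisfies
\[
\|\chi_S-f\|_{L^1}\ge\E[\chi_S(\chi_S-f)]=1-\E[\chi_Sf].
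\]
Together with~\eqref{eq:corr}, this proves~\eqref{eq:lower}, and also its clipped version when $\vc=\bm0$. In the remaining case, Proposition~\ref{prop:cov} and item~1 of Lemma~\ref{lem:gen} give $\|\vc\|_2\le C\sqrt{N/d}$, and~\eqref{eq:corr} applies again.

For item~2, the target interpolates its own labels. Hence $R_L(\hat f)\le6k$ by Lemma~\ref{lem:paritycost}. Apply item~2 of Lemma~\ref{lem:gen} with $R=6k$.
\end{proof}

\section{Applications to General Targets and Memorization}\label{sec:apps}
We return to the general inputs of Section~\ref{sec:prelim}. Let $(\x,y)$ have any joint distribution with $|y|\le1$, and set
\[
E_L(R)=\inf_{R_L(g)\le R}\|y-g\|_{L^2},
\qquad t=\sqrt{d/N},
\qquad
\Psi=t+\inf_g\big(\|y-g\|_{L^2}+tR_L(g)\big).
\]
Up to the additive term $t$, the quantity $\Psi$ is the value of a population problem with penalty parameter $\sqrt{d/N}$. The next theorem shows that minimum-norm interpolation attains this value up to a logarithmic factor, although it has no parameter to tune.

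\begin{theorem}\label{thm:oracle}
Fix $L$ and $\delta\in(0,1)$, and let $C_0d\le N\le d^m$. There is $C'=C'(\kappa,m,L,\delta)\ge1$ such that, with probability at least $1-\delta-2/d$, every near-minimal $\hat f$ satisfies
\begin{equation}\label{eq:converse}
R_L(\hat f)\le C'\Psi/t
\qquad\text{and}\qquad
\|y-\hat f\|_{L^2}\ge E_L(C'\Psi/t).
\end{equation}
If $\hat f$ also interpolates, then $\|y-\hat f\|_{L^1}\le C'\Psi$ and $\|y-\hat f\|_{L^2}\le C'\Psi\log^{3/2}N$.
\end{theorem}
\begin{proof}
Choose a network $g$, independent of the sample, with $\|y-g\|_{L^2}+tR_L(g)\le\Psi$. By Markov's inequality, the vector of residuals $y_i-g(\x_i)$ has Euclidean norm at most $\Psi\sqrt{2N/\delta}$ with probability at least $1-\delta/2$. Interpolate it by Theorem~\ref{thm:interp}, and add the result to $g$. Lemma~\ref{lem:basic} gives
\[
R_L^\star(\y)\le2^{L/2}\big(1+c_*^{-1}\sqrt{2/\delta}\big)\Psi/t.
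\]
This proves~\eqref{eq:converse}. The right side is deterministic and at least one. Apply Lemma~\ref{lem:gen}, with $R$ equal to twice this value and $\delta/2$ in place of $\delta$, to obtain the last two bounds.
\end{proof}

\begin{remark}
Taking $g=0$ shows that $\Psi\le2$. Suppose that approximating the target to accuracy $\varepsilon$ in $L^2$ requires norm $R$. Then, in the range of the theorem, weight decay cannot reach that accuracy unless $N\ge dR^2/(2C')^2$. In this sense the sample size $dR^2$ in norm-based generalization bounds is necessary for each target separately.
\end{remark}

\begin{corollary}\label{cor:curve}
Suppose also that $c_1R^{-\beta}\le E_L(R)\le c_2R^{-\beta}$ for all $R\ge1$, where $\beta,c_1,c_2>0$. On the event of Theorem~\ref{thm:oracle}, every near-minimal interpolant satisfies
\[
c''(d/N)^{\beta/(1+\beta)}\le\|y-\hat f\|_{L^2}^2\le C''(d/N)^{\beta/(1+\beta)}\log^3N,
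\]
where $c''$ and $C''$ depend only on $C'$, $\beta$, $c_1$, and $c_2$.
\end{corollary}
\begin{proof}
The choice $R=t^{-1/(1+\beta)}$ gives $\Psi\le(c_2+2)t^{\beta/(1+\beta)}$. Insert this in both $L^2$ bounds of Theorem~\ref{thm:oracle}.
\end{proof}

We finish with a bound that controls the width as well as the weight.

\begin{corollary}\label{cor:greedy}
Let $C_0d\le N\le d^m$. With probability at least $1-2/d$, for every $\y\in\R^N$ and $\varepsilon\in(0,1/2)$ there is a shallow network $f$ with at most $C(N/d)\log(1/\varepsilon)$ neurons and total weight at most $C\|\y\|_2/\sqrt d$ such that $\sum_i(f(\x_i)-y_i)^2\le\varepsilon\|\y\|_2^2$.
\end{corollary}
\begin{proof}
We build $f$ greedily, starting from zero. Let $\bm e$ be the current vector of residuals. By Theorem~\ref{thm:interp}, some $g\in\pm\mathcal D$ has $\sum_ie_ig(\x_i)\ge c_*\sqrt d\|\bm e\|_2$. By~\eqref{eq:cov}, $\sum_ig(\x_i)^2\le2N$. Adding $g$ with coefficient $c_*\sqrt d\|\bm e\|_2/(2N)$ therefore multiplies $\|\bm e\|_2^2$ by at most $1-c_*^2d/(2N)$. This gives the bound on the number of steps. The norm $\|\bm e\|_2$ is multiplied by at most $1-c_*^2d/(4N)$ at each step, so the coefficients sum to at most $2\|\y\|_2/(c_*\sqrt d)$.
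\end{proof}

\begin{remark}
The low-weight construction of~\cite{belm} has a further factor $1/\varepsilon$ in the number of neurons, and polylogarithmic factors in the weight. Corollary~\ref{cor:greedy} removes both.
\end{remark}

\section{Conclusion}
On polynomially many random inputs, a ReLU network can memorize any label vector $\y$ with total weight $O(\|\y\|_2/\sqrt d)$. As a result, weight decay cannot learn a bounded target that requires norm $R$ from fewer than order $dR^2$ samples. Since no depth lowers the norm of a $k$-bit parity below $k$, parities take $\Theta(k^2d)$ samples at every fixed depth. Several questions remain. We have not determined how $c_*$ depends on $m$, whether the logarithms in the upper bounds for unclipped squared error are needed, or what changes when biases are penalized. It would also be useful to know whether the threshold $k^2d$ governs the misclassification error.

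\appendix

\section{Geometry of the Sample}\label{app:geom}
Let $N\le d^m$. Put $\vu_i=\x_i/\sqrt d$, $r_{ij}=\vu_i^\T\vu_j$, and $\gamma=d^{-1/2}\log d$. For $\vp\in[0,\infty)^N$, define
\[
\A_{\vp}=\sum_ip_i\vu_i\vu_i^\T,
\qquad
q_j(\vp)=\x_j^\T\A_{\vp}\x_j=d\sum_ip_ir_{ij}^2.
\]
Let $\mathcal P$ be the set of $\vp\in[0,d^{-2/5}]^N$ with $\|\vp\|_1\le1$ and at most $d$ nonzero entries.

\begin{lemma}\label{lem:geom}
With probability at least $1-1/d$, the following hold.
\begin{itemize}
\item[(G1)] $|r_{ij}|\le\gamma$ for all $i\ne j$.
\item[(G2)] For every $\vp\in\mathcal P$, all but at most $d^{19/20}$ of the indices $j\notin\supp\vp$ satisfy $|q_j(\vp)-\|\vp\|_1|\le d^{-1/10}$.
\item[(G3)] Every $\vp\in[0,1/d]^N$ with $\|\vp\|_1\le1$ satisfies $d\sum_{i,j}p_ip_jr_{ij}^2\le13$.
\end{itemize}
\end{lemma}
\begin{proof}
Apply~\eqref{eq:hw} to $\x_j$ with $\A=\vu_i\vu_i^\T$. It shows that (G1) fails with probability at most $2N^2e^{-\kappa(\log^2d-1)}\le1/(2d)$.

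For (G2), first fix $\vp\in\mathcal P$ with entries in $d^{-3}\mathbb Z$. Condition on the points indexed by $\supp\vp$, and suppose that they satisfy (G1) among themselves. Then $\tr\A_{\vp}=\|\vp\|_1$ and
\[
\|\A_{\vp}\|_\F^2\le\sum_ip_i^2+\gamma^2\le2d^{-2/5}.
\]
The events $|q_j(\vp)-\|\vp\|_1|>d^{-1/10}/2$, for $j\notin\supp\vp$, are conditionally independent. By~\eqref{eq:hw}, each has probability at most $2\exp(-\kappa d^{1/10}/3)$. More than $d^{19/20}$ of them occur with probability at most
\[
\big(2N\exp(-\kappa d^{1/10}/3)\big)^{d^{19/20}}\le\exp(-\kappa d^{21/20}/4).
\]
There are at most $(N(d^3+1))^d\le e^{Cd\log d}$ such vectors $\vp$. So the probability that (G1) holds and this happens for one of them is at most $1/(2d)$. Now round a general $\vp\in\mathcal P$ down to the grid. This does not enlarge its support, and it changes $q_j(\vp)-\|\vp\|_1$ by at most $2/d\le d^{-1/10}/2$. Hence (G2) holds.

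We deduce (G3) from (G1) and (G2). The quantity to be bounded is $d\|\A_{\vp}\|_\F^2$, which is convex in $\vp$. It is therefore largest at a vertex $\vp=\mathbf 1_J/d$ with $|J|\le d$, where it equals $d^{-1}\sum_{i,j\in J}r_{ij}^2$. Let $I\subset J$ and $j\notin I$. The sum $\sum_{i\in I}r_{ij}^2=q_j(\mathbf 1_I/d)$ is at most $\log^2d$ by (G1). It is at most $2$ unless $j$ is one of the exceptions in (G2). Thus
\[
\sum_{i\in I}\sum_{j\in J\setminus I}r_{ij}^2\le2d+d^{19/20}\log^2d\le3d.
\]
For a uniformly random subset $I$, each ordered pair of distinct indices appears on the left with probability $1/4$. Averaging and adding the diagonal gives $\sum_{i,j\in J}r_{ij}^2\le13d$.
\end{proof}

\section{Proof of Theorem~\ref{thm:interp}}\label{app:interp}
Fix a sample that satisfies (G1)--(G3). All expectations in this appendix are over auxiliary Gaussian variables. We first identify some test functions whose correlation with $\va$ is controlled by $\Gamma(\va)$. By homogeneity, and because a unit-norm neuron with bias above $\sqrt d$ vanishes on the sample,
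\begin{equation}\label{eq:neuron}
\Big|\sum_ia_i\rho(\w^\T\x_i-b)\Big|\le\|\w\|_2\,\Gamma(\va)\qquad(\w\in\R^d,\ b\ge0).
\end{equation}
The second item below uses the Radon-domain representation of shallow networks~\cite{ongie,pn21} in the plane.

\begin{lemma}\label{lem:test}
Let $\w,\vv\in\R^d$.
\begin{enumerate}
\item If $h\in C^2(\R)$ and $h''$ is integrable, then
\[
\Big|\sum_ia_ih(\w^\T\x_i)\Big|\le\Big(|h(0)|+\big(2|h'(0)|+\|h''\|_{L^1(\R)}\big)\|\w\|_2\Big)\Gamma(\va).
\]
\item If $G\in C_c^\infty(\R^2)$, there is a constant $C_G$, depending only on $G$, such that
\[
\Big|\sum_ia_iG(\w^\T\x_i,\vv^\T\x_i)\Big|\le C_G(1+\|\w\|_2+\|\vv\|_2)\,\Gamma(\va).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Item~1 follows from~\eqref{eq:neuron} and Taylor's formula, written as
\[
h(s)=h(0)+h'(0)\big(\rho(s)-\rho(-s)\big)+\int_0^\infty\big(h''(b)\rho(s-b)+h''(-b)\rho(-s-b)\big)\,db.
\]
For item~2, Fourier inversion in polar coordinates gives
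\[
G(s_1,s_2)=\int_0^\pi h_\vartheta(s_1\cos\vartheta+s_2\sin\vartheta)\,d\vartheta,
\qquad
h_\vartheta(s)=\frac1{4\pi^2}\int_\R|\omega|\,\widehat G(\omega\cos\vartheta,\omega\sin\vartheta)e^{\mathrm i\omega s}\,d\omega.
\]
The values $h_\vartheta(0)$ and $h_\vartheta'(0)$ are bounded uniformly in $\vartheta$. The function $\omega\mapsto|\omega|^3\widehat G(\omega\cos\vartheta,\omega\sin\vartheta)$ is $C^2$. It and its first two derivatives have $L^1(\R)$-norms bounded uniformly in $\vartheta$. Two integrations by parts give $|h_\vartheta''(s)|\le C_G/(1+s^2)$. Apply item~1 to $h_\vartheta$ and the vector $\w\cos\vartheta+\vv\sin\vartheta$, and integrate over $\vartheta$.
\end{proof}

Let $Z$ be a standard normal variable with density $p_Z$, and let $\vxi$ be a standard Gaussian vector in $\R^d$. We say that $h$ has \emph{order} $n$ if $\E[h(Z)Q(Z)]=0$ for every polynomial $Q$ of degree less than $n$.

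\begin{lemma}\label{lem:ibp}
Let $h\in C_c^\infty(\R)$ have order $n\ge1$. Then $h'$ has order $n-1$. Moreover, for every unit vector $\vu$ and every bounded smooth $F:\R^d\to\R$ with bounded derivatives,
\[
|\E[h(\vu^\T\vxi)F(\vxi)]|\le C_{h,n}\,\E|\partial_{\vu}^nF(\vxi)|.
\]
\end{lemma}
\begin{proof}
The first claim follows from $\E[h'(Z)Q(Z)]=\E[h(Z)(ZQ(Z)-Q'(Z))]$. Next, $hp_Z$ has compact support and its first $n$ Lebesgue moments vanish. Hence $hp_Z=B^{(n)}$ for some $B\in C_c^\infty(\R)$. Integrating by parts along $\vu$ gives
\[
\E[h(\vu^\T\vxi)F(\vxi)]=(-1)^n\,\E\big[(B/p_Z)(\vu^\T\vxi)\,\partial_{\vu}^nF(\vxi)\big],
\]
and $B/p_Z$ is bounded.
\end{proof}

Fix a nonzero $\psi\in C_c^\infty(\R)$ of order $3m^2+2m$ with $|\psi|\le1$. Such a function exists because the order imposes finitely many linear conditions. Put $\mu=\E[\psi(Z)^2]>0$ and $z_i=\vu_i^\T\vxi$. The $N$ variables $\psi(z_i)$ depend on only $d$ Gaussians, but they satisfy the moment bound of an independent family.

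\begin{lemma}\label{lem:moment}
There is $C_1=C_1(m)$ such that, for all $\bm e\in\R^N$ and $0\le n\le2m$,
\[
\Big(\E\Big|\sum_je_j\psi^{(n)}(z_j)\Big|^{2m}\Big)^{1/(2m)}\le C_1\|\bm e\|_2.
\]
\end{lemma}
\begin{proof}
The function $h=\psi^{(n)}$ has order $3m^2$. Expand the power as a sum over $2m$-tuples of indices. First consider the tuples in which no index occurs exactly once. Group them by their pattern of equal indices. Since $h$ is bounded and $\sum_j|e_j|^s\le\|\bm e\|_2^s$ for $s\ge2$, they contribute at most $C\|\bm e\|_2^{2m}$.

Now suppose that $j$ occurs exactly once in a tuple. Let $F(\vxi)$ be the product of the other factors $h(z_i)$. Each derivative along $\vu_j$ produces a factor $r_{ij}$ with $i\ne j$, so $|\partial_{\vu_j}^{3m^2}F|\le C\gamma^{3m^2}\le Cd^{-m^2}$. By Lemma~\ref{lem:ibp}, these tuples together contribute at most
\[
Cd^{-m^2}\|\bm e\|_1^{2m}\le Cd^{-m^2}N^m\|\bm e\|_2^{2m}\le C\|\bm e\|_2^{2m}.\qedhere
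\]
\end{proof}

We need one more auxiliary function.

\begin{lemma}\label{lem:profile}
There are $h_0\in C_c^\infty(\R)$ and $\Lambda\ge1$, depending only on $m$, such that the functions $\phi(s)=\sqrt{\pi/2}\,|s|-h_0(s)$ and $\Phi(\tau)=\E\phi(\tau Z)$ satisfy
\[
|\Phi(\tau)-\tau|\le\Lambda/2\quad(\tau\ge0),
\qquad
|\Phi(\tau)|\le C|\tau-1|^{5m}\quad(|\tau-1|\le1/2).
\]
\end{lemma}
\begin{proof}
No nonzero polynomial is orthogonal to all of $C_c^\infty(\R)$. Hence finitely many moments $\E[h_0(Z)Z^n]$ can be prescribed freely. Choose them so that $\phi$ has order $10m$. The first bound holds with $\Lambda=\max\{1,2\|h_0\|_\infty\}$. For $\tau>0$, write $\Phi(\tau)=\int\phi(s)\tau^{-1}p_Z(s/\tau)\,ds$. The $n$th derivative of $\tau^{-1}p_Z(s/\tau)$ at $\tau=1$ is $p_Z(s)$ times a polynomial of degree $2n$. Thus $\Phi^{(n)}(1)=0$ for $n<5m$, and Taylor's theorem gives the second bound.
\end{proof}

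\begin{proof}[Proof of Theorem~\ref{thm:interp}, item~1]
We may assume $\|\va\|_2=1$. Call an entry \emph{small} if $|a_i|\le\Lambda/\sqrt d$, \emph{large} if $|a_i|>d^{-1/5}$, and \emph{intermediate} otherwise. Split the last two groups by sign. One of the five resulting index sets, say $I$, satisfies $\sum_{i\in I}a_i^2\ge1/5$. Since $\Gamma(-\va)=\Gamma(\va)$, there are three cases.

\medskip\noindent\emph{Case 1: $I$ indexes the large positive entries.}
We isolate these points with one neuron, as in~\cite{bln,ahs}. Put $\vv=\sum_{i\in I}a_i\vu_i$ and $b=d^{1/5}\log d$. Since $\sum_{i\in I}a_i\le d^{1/5}$, (G1) gives
\[
\|\vv\|_2^2\le1+\gamma d^{2/5}\le2,
\qquad
\big|\vv^\T\x_j-\sqrt d\,a_j\mathbf 1_{\{j\in I\}}\big|\le b\quad\text{for all }j.
\]
So $\rho(\vv^\T\x_j-b)$ vanishes for $j\notin I$. For $j\in I$, it is at least $\sqrt d\,a_j-2b\ge\sqrt d\,a_j/2$, because $\sqrt d\,a_j>d^{3/10}$. By~\eqref{eq:neuron}, $\sqrt2\,\Gamma(\va)\ge\sqrt d/10$.

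\medskip\noindent\emph{Case 2: $I$ indexes the intermediate positive entries.}
Put $p_i=a_i^2\mathbf 1_{\{i\in I\}}$. Since $|I|\le d$, we have $\vp\in\mathcal P$. Let $\w$ be a centered Gaussian vector with covariance
\[
\A_{\vp}+\frac{1-\|\vp\|_1}d\,\mathbf I.
\]
Then $\E\|\w\|_2^2=1$, and $\w^\T\x_j$ has variance $\tau_j^2=q_j(\vp)+1-\|\vp\|_1$. By~\eqref{eq:neuron} and item~1 of Lemma~\ref{lem:test},
\begin{equation}\label{eq:mid}
\sum_ja_j\Phi(\tau_j)=\E\sum_ja_j\phi(\w^\T\x_j)\le C\,\Gamma(\va).
\end{equation}
If $j\in I$, then $\tau_j\ge\sqrt d\,a_j>\Lambda$, so $\Phi(\tau_j)\ge\sqrt d\,a_j/2$. These indices contribute at least $\sqrt d/10$ to the left side.

If $j\notin I$, then $\tau_j^2\le1+\log^2d$ by (G1), so $|\Phi(\tau_j)|\le C\log d$. Unless $j$ is one of the exceptions in (G2), we also have $|\tau_j-1|\le d^{-1/10}$, so $|\Phi(\tau_j)|\le Cd^{-m/2}$. By the Cauchy--Schwarz inequality,
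\[
\Big|\sum_{j\notin I}a_j\Phi(\tau_j)\Big|\le C\big(d^{19/20}\log^2d+Nd^{-m}\big)^{1/2}\le\sqrt d/20.
\]
Now~\eqref{eq:mid} gives $\Gamma(\va)\ge c\sqrt d$.

\medskip\noindent\emph{Case 3: $I$ indexes the small entries.}
Put $\alpha_i=a_i\mathbf 1_{\{i\in I\}}/\Lambda$. Then $|\alpha_i|\le d^{-1/2}$ and $1/(5\Lambda^2)\le\|\bm\alpha\|_2^2\le1$. Define
\[
\w=\vxi/\sqrt d,
\qquad
\vv=\sum_j\alpha_j\psi(z_j)\vu_j,
\qquad
V_i=\sqrt d\sum_{j\ne i}\alpha_jr_{ij}\psi(z_j).
\]
Thus $\w^\T\x_i=z_i$ and $\vv^\T\x_i=V_i+\sqrt d\,\alpha_i\psi(z_i)$. Apply Lemma~\ref{lem:moment} to each coordinate of $\vv$ and to each $V_i$, and use (G3) with $p_i=\alpha_i^2$. This gives
\begin{equation}\label{eq:second}
\E\|\vv\|_2^2\le C_1^2,
\qquad
\sum_i\alpha_i^2\,\E V_i^2\le C_1^2\,d\sum_{i,j}\alpha_i^2\alpha_j^2r_{ij}^2\le13C_1^2.
\end{equation}
Let $T=(260C_1^2\Lambda^2/\mu)^{1/2}$. Fix $\zeta\in C_c^\infty(\R)$ with $|\zeta'|\le1$ and $\zeta(s)=s$ for $|s|\le T+1$. Both $T$ and $\zeta$ depend only on $m$. Item~2 of Lemma~\ref{lem:test}, with $G(s_1,s_2)=\psi(s_1)\zeta(s_2)$, and~\eqref{eq:second} give
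\begin{equation}\label{eq:small}
\Sigma:=\sum_ia_i\,\E\big[\psi(z_i)\,\zeta\big(V_i+\sqrt d\,\alpha_i\psi(z_i)\big)\big]\le C\,\Gamma(\va).
\end{equation}
Put $\eta_i=\int_0^1\zeta'(V_i+s\sqrt d\,\alpha_i\psi(z_i))\,ds$. Since $a_i\alpha_i=\Lambda\alpha_i^2$, we have $\Sigma=\Sigma_1+\Sigma_2$, where
\[
\Sigma_1=\Lambda\sqrt d\sum_i\alpha_i^2\,\E[\psi(z_i)^2\eta_i],
\qquad
\Sigma_2=\sum_ia_i\,\E[\psi(z_i)\zeta(V_i)].
\]
We always have $|\eta_i|\le1$, and $\eta_i=1$ when $|V_i|\le T$. Hence $\E[\psi(z_i)^2\eta_i]\ge\mu-2\E V_i^2/T^2$. By~\eqref{eq:second},
\[
\Sigma_1\ge\Lambda\sqrt d\Big(\frac\mu{5\Lambda^2}-\frac{26C_1^2}{T^2}\Big)=\frac{\mu\sqrt d}{10\Lambda}.
\]

It remains to bound $\Sigma_2$. Regard $V_i$ as a function of $\vxi$. For $1\le n\le2m$,
\[
\partial_{\vu_i}^nV_i=\sum_{j\ne i}\sqrt d\,\alpha_jr_{ij}^{n+1}\psi^{(n)}(z_j).
\]
The coefficient vector has Euclidean norm at most $\sqrt d\,\gamma^{n+1}\le d^{-n/3}$. By Lemma~\ref{lem:moment}, $(\E|\partial_{\vu_i}^nV_i|^{2m})^{1/(2m)}\le C_1d^{-n/3}$. The chain rule expresses $\partial_{\vu_i}^{2m}\zeta(V_i)$ as a sum of at most $C$ terms of the form
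\[
\zeta^{(s)}(V_i)\prod_{l=1}^s\partial_{\vu_i}^{n_l}V_i,
\qquad n_l\ge1,\quad n_1+\dots+n_s=2m.
\]
Since $s\le2m$, H\"older's inequality gives $\E|\partial_{\vu_i}^{2m}\zeta(V_i)|\le Cd^{-2m/3}$. As $\psi$ has order $2m$, Lemma~\ref{lem:ibp} gives $|\E[\psi(z_i)\zeta(V_i)]|\le Cd^{-2m/3}$. This holds for every $i$, whether or not $i\in I$. Therefore
\[
|\Sigma_2|\le C\|\va\|_1d^{-2m/3}\le C\sqrt N\,d^{-2m/3}\le C.
\]
For large $d$ we obtain $\Sigma\ge\mu\sqrt d/(20\Lambda)$, and~\eqref{eq:small} gives $\Gamma(\va)\ge c\sqrt d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:interp}, item~2]
The convex hull of the vectors $\pm(g(\x_i))_{i=1}^N$, $g\in\mathcal D$, is compact, and its support function is $\Gamma$. By item~1 and the separation theorem, it contains the centered Euclidean ball of radius $c_*\sqrt d$. So $\y$ is a finite linear combination of these vectors whose coefficients have $\ell^1$-norm at most $\|\y\|_2/(c_*\sqrt d)$.

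If more than $N$ coefficients are nonzero, the corresponding vectors are linearly dependent. Move the coefficients along a dependence, in a direction that does not increase their $\ell^1$-norm, until one vanishes. Repeating this leaves at most $N$ terms. Finally, \eqref{eq:quot} follows from Lemma~\ref{lem:basic}.
\end{proof}

\section{Proof of Lemma~\ref{lem:gen}}\label{app:gen}
For a class $\mathcal F$ of functions on $\mathcal X$, let
\[
\mathfrak R_N(\mathcal F)=\sup_{\x_1,\dots,\x_N\in\mathcal X}\E_{\bm\epsilon}\sup_{f\in\mathcal F}\Big|\frac1N\sum_i\epsilon_if(\x_i)\Big|,
\]
where the $\epsilon_i$ are independent uniform signs. We use two known bounds, specialized to zero training error.

\begin{proposition}[{see~\cite{bm} and~\cite[Theorem~1]{sst}}]\label{prop:rad}
Suppose that $|y-f(\x)|\le B$ for all $f\in\mathcal F$. With probability at least $1-\delta$, every $f\in\mathcal F$ that interpolates the sample satisfies
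\[
\|y-f\|_{L^1}\le C\Big(\mathfrak R_N(\mathcal F)+B\sqrt{\tfrac{\log(2/\delta)}N}\Big),
\qquad
\|y-f\|_{L^2}^2\le C\Big(\mathfrak R_N(\mathcal F)^2\log^3N+\tfrac{B^2\log(2/\delta)}N\Big),
\]
where $C$ is absolute.
\end{proposition}

\begin{proof}[Proof of Lemma~\ref{lem:gen}]
Rescale the network so that $\|\W^{(\ell)}\|_\F\le1$ for $\ell\le L$ and $\|\W^{(L+1)}\|_\F=P(\theta)$. If $P(\theta)=0$, the hidden layers contribute a constant, and we take all matrices to be zero. Put $\bm H_\ell(\x)=\vh^{(\ell)}(\x)-\vh^{(\ell)}(\bm0)$. Then, for some constant $\tilde c_0$,
\[
f_\theta(\x)=\W^{(L+1)}\bm H_L(\x)+\vc^\T\x+\tilde c_0.
\]
For $1\le\ell\le L$ and $\x\in\mathcal X$, we have $\|\bm H_\ell(\x)\|_2\le\|\W^{(1)}\x\|_2\le\sqrt d$.

Apply~\eqref{eq:cov} to the rows of $\W^{(1)}$. It shows that $\W^{(L+1)}\bm H_L$ has root mean square at most $\sqrt2P(\theta)$ on the sample. If $f_\theta$ interpolates, its affine part thus has root mean square at most $1+\sqrt2P(\theta)$. Using~\eqref{eq:cov} again,
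\begin{equation}\label{eq:affine}
(\|\vc\|_2^2+\tilde c_0^2)^{1/2}\le2(P(\theta)+1).
\end{equation}
This proves item~1.

For item~2, let $\mathcal F$ consist of the networks with $P(\theta)\le2R$ and $(\|\vc\|_2^2+\tilde c_0^2)^{1/2}\le6R$. When~\eqref{eq:cov} holds, \eqref{eq:affine} shows that $\mathcal F$ contains every interpolant with $R_L(f)\le R$. For this class we may take $B=CR\sqrt d$.

We bound its complexity one layer at a time, as in~\cite{nts}. Fix $N$ points of $\mathcal X$. Let $D_\ell=\E_{\bm\epsilon}\sup\|\sum_i\epsilon_i\bm H_\ell(\x_i)\|_2$, where the supremum is over the rescaled networks. Then $D_0\le\sqrt{dN}$. Each coordinate of $\bm H_\ell$ is the norm of a row of $\W^{(\ell)}$ times a function
\[
\rho(\w^\T\bm H_{\ell-1}(\x)+b)-\rho(b),\qquad\|\w\|_2=1,\ b\in\R.
\]
Since $|\w^\T\bm H_{\ell-1}|\le\sqrt d$ on $\mathcal X$, truncating $b$ to $[-\sqrt d,\sqrt d]$ leaves this function unchanged. The squared row norms sum to at most one. By the contraction principle~\cite[Theorem~4.12]{lt},
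\[
D_\ell\le2\big(D_{\ell-1}+\sqrt{dN}\big)+\sqrt{dN}.
\]
Hence $D_L\le2^{L+2}\sqrt{dN}$. Including the affine part, we obtain $\mathfrak R_N(\mathcal F)\le C2^LR\sqrt{d/N}$. Propositions~\ref{prop:cov} and~\ref{prop:rad} complete the proof.
\end{proof}

\end{document}
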